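# Dual Convergence for Penalty Algorithms: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Alvarez, Carrasco and Champion asserts that the multiplier estimates of a penalty method for convex programming converge to a distinguished center of the dual optimal set, provided that the objective values exceed the optimum by at most a multiple of the penalty parameter. We show by two-dimensional examples that this theorem and its application to penalty-proximal algorithms are false as stated. Under the same standing hypotheses, which include Slater's condition, primal convergence and vanishing gradient residuals, we give a necessary and sufficient condition for convergence to the center, with a proof of a few lines. It yields the original conclusion, with no assumption on the objective values, for affine constraints and under a constant rank condition. For general smooth convex data and penalties bounded from below, we also prove dual convergence of primally convergent penalty-proximal iterations, when the parameter decreases slowly relative to the step sizes and the errors are small enough.

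**Keywords.** Convex programming, penalty function, dual convergence, proximal point algorithm.

**AMS Classification.** 90C25, 49M37.

## 1. Introduction

Every iterate of a penalty method carries an estimate of the Lagrange multipliers. When the multipliers are not unique, one would like to know which of them the method selects. The natural candidate is the $\theta^*$-center, which minimizes the conjugate of the penalty function $\theta$ over the dual optimal set. This selection was studied for exact optimal paths in [1, 2], and for penalty-proximal algorithms in linear programming in [3, 4]. Alvarez, Carrasco and Champion [5] stated it for inexact iterates of nonlinear convex programs, first under a condition on the objective values [5, Th. 3.1] and then for penalty-proximal algorithms [5, Th. 4.1].

Our aim was a simpler proof of these theorems at full strength. **No such proof exists, because both statements are false.** The first fails for every admissible penalty function, on a problem with two variables and two constraints. The second fails even for exact proximal steps with the exponential penalty. We know of no earlier correction. A related failure is known in semidefinite programming, where the central path may miss the analytic center in the absence of strict complementarity [6].

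We therefore prove corrected statements. After fixing the setting in §2, we refute the first theorem in §3 and replace its condition by one that is necessary and sufficient, so that every instance in which its conclusion is true is covered. The proof only passes to the limit in the scaled constraint values. It needs neither the moving projections nor the auxiliary minimization problem of [5]. In §4 we treat penalty-proximal algorithms, under additional assumptions on either the data or the penalty and the parameters, and we give the counterexamples to the second theorem. No result of [5] is used without proof.

## 2. Penalty Methods and Approximate Multipliers

We keep the setting of [5]. Let $f_0,\dots,f_m:\mathbb R^d\to\mathbb R$ be convex and continuously differentiable, and consider

$$(P)\qquad \min\{f_0(x)\mid f_i(x)\le 0,\ i=1,\dots,m\},$$

with optimal value $v(P)$ and nonempty solution set $S(P)$. Slater's condition is in force throughout:

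$$\exists x_0\in\mathbb R^d,\quad f_i(x_0)<0\quad\text{for } i=1,\dots,m. \tag{S}$$

The penalized objective is

$$f(x,r):=f_0(x)+r\sum_{i=1}^m\theta(f_i(x)/r),\qquad r>0,$$

where $\theta$ satisfies the following hypothesis.

**(H₁)** The function $\theta$ is closed and convex, with domain $]-\infty,\kappa[$ for some $\kappa\in[0,\infty]$. On this domain it is strictly convex and smooth, with $\theta'>0$, $\theta'(u)\to0$ as $u\to-\infty$, and $\theta'(u)\to+\infty$ as $u\nearrow\kappa$.

Thus $\theta'$ has a continuous increasing inverse $\tau:\,]0,\infty[\,\to\,]-\infty,\kappa[$, and $\tau(s)\to-\infty$ as $s\searrow0$. The Fenchel conjugate $\theta^*$ is lower semicontinuous and equals $+\infty$ on $]-\infty,0[$. On $]0,\infty[$ it is finite, with derivative $\tau$.

Write $L(x,\lambda):=f_0(x)+\sum_i\lambda_if_i(x)$. By standard duality [7, §§28–29], the dual optimal set $S(D)$ is nonempty, convex and compact. For any $x^*\in S(P)$, it is the set of all $\mu\in\mathbb R^m$ such that

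$$\mu\ge0,\qquad \nabla_xL(x^*,\mu)=0,\qquad \mu_if_i(x^*)=0\quad(i=1,\dots,m). \tag{KKT}$$

In particular,

$$L(x,\mu)\ge v(P)\qquad\text{for all } x\in\mathbb R^d,\ \mu\in S(D). \tag{1}$$

Let $I:=\{i\mid \mu_i>0\text{ for some }\mu\in S(D)\}$. The functions $f_i$ with $i\in I$ vanish on $S(P)$. We call $\mu\in S(D)$ *interior* if $\mu_i>0$ for all $i\in I$. Averaging produces an interior multiplier, and we fix one, denoted by $\hat\mu$.

**Definition 2.1.** The *$\theta^*$-center* $\lambda^{\theta^*}$ is the minimizer over $S(D)$ of $\Theta(\lambda):=\sum_{i\in I}\theta^*(\lambda_i)$.

**Lemma 2.1.** *The $\theta^*$-center exists and is unique. A multiplier $\lambda\in S(D)$ is the center if and only if it is interior and*

$$\sum_{i\in I}(\mu_i-\lambda_i)\,\tau(\lambda_i)=0\qquad\text{for all }\mu\in S(D). \tag{2}$$

*Proof.* By compactness, $\Theta$ has a minimizer $\lambda$ on $S(D)$, and $\Theta(\lambda)\le\Theta(\hat\mu)<\infty$. The convex function $t\mapsto\Theta(\lambda+t(\hat\mu-\lambda))$ has a nonnegative derivative on $]0,1[$. If $\lambda_i=0$ for some $i\in I$, this derivative would tend to $-\infty$ as $t\searrow0$. So $\lambda$ is interior. For $\mu\in S(D)$, (KKT) now shows that $\lambda+t(\mu-\lambda)\in S(D)$ for small $t$ of either sign. Differentiating $\Theta$ at $t=0$ gives (2).

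Conversely, if $\lambda$ is interior and satisfies (2), strict convexity gives $\Theta(\mu)>\Theta(\lambda)$ for every other $\mu\in S(D)$. □

We consider parameters $r_k$ and points $x^k\in\operatorname{dom}f(\cdot,r_k)$ such that

$$r_k>0,\qquad r_k\to0, \tag{H$_2$}$$

$$\nabla_xf(x^k,r_k)\to0,\qquad x^k\to x^\infty\in S(P). \tag{H$_3$}$$

The scaled constraint values and the approximate multipliers are

$$u_i^k:=f_i(x^k)/r_k,\qquad \lambda_i^k:=\theta'(u_i^k). \tag{3}$$

Hence $u_i^k=\tau(\lambda_i^k)$ and $\nabla_xf(x^k,r_k)=\nabla_xL(x^k,\lambda^k)$. The next statement is [5, Lemma 2.1], which is correct.

**Lemma 2.2.** *Under* (S) *and* (H₁)–(H₃), *the sequence $(\lambda^k)_k$ is bounded and its cluster points belong to $S(D)$.*

*Proof.* Convexity of $L(\cdot,\lambda^k)$ gives

$$\sum_i\lambda_i^k\big(f_i(x^k)-f_i(x_0)\big)\le f_0(x_0)-f_0(x^k)+\langle\nabla_xL(x^k,\lambda^k),x^k-x_0\rangle=O(1).$$

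If $f_i(x^\infty)<0$, then $u_i^k\to-\infty$ and $\lambda_i^k\to0$. For the other indices, $f_i(x^k)-f_i(x_0)\to-f_i(x_0)>0$. So $(\lambda^k)_k$ is bounded, and by (H₃) its cluster points satisfy (KKT) at $x^\infty$. □

## 3. A Criterion for Convergence to the $\theta^*$-Center

Theorem 3.1 of [5] asserts that $\lambda^k\to\lambda^{\theta^*}$ whenever (S) and (H₁)–(H₃) hold and

$$\frac{f_0(x^k)-v(P)}{r_k}\ \text{ is bounded from above.} \tag{C}$$

The following example disproves this for every $\theta$ satisfying (H₁).

**Example 3.1.** In $\mathbb R^2$, take

$$f_0(x)=3x_1,\qquad f_1(x)=-x_1,\qquad f_2(x)=x_2^2-x_1. \tag{4}$$

Then $(1,0)$ is a Slater point, $S(P)=\{0\}$ and $S(D)=\{\mu\ge0\mid\mu_1+\mu_2=3\}$. By symmetry, $\lambda^{\theta^*}=(\frac32,\frac32)$. Given $r_k$ satisfying (H₂) and arbitrary numbers $s_k\in[1,\frac32]$, set

$$x^k:=\Big(-r_k\tau(s_k),\ \sqrt{r_k\big(\tau(3-s_k)-\tau(s_k)\big)}\Big).$$

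Substitution gives

$$\lambda^k=(s_k,\,3-s_k),\qquad \nabla_xf(x^k,r_k)=\big(0,\,2(3-s_k)x_2^k\big),\qquad \frac{f_0(x^k)-v(P)}{r_k}=-3\tau(s_k).$$

Thus (H₃) and (C) hold. If $s_k\equiv1$, then $\lambda^k\equiv(1,2)\ne\lambda^{\theta^*}$. If $s_k$ alternates between $1$ and $\frac32$, then $(\lambda^k)_k$ has no limit.

**Remark 3.1.** The error in [5] lies in its Lemma 3.3, which concerns the spaces

$$F_k:=\operatorname{Span}\{\nabla f_i(x^k)\mid i\in\{0\}\cup I\},\qquad F_\infty:=\operatorname{Span}\{\nabla f_i(x^\infty)\mid i\in I\}.$$

Its proof takes for granted that a limit of unit vectors of $F_k$ lies in $F_\infty$. This can fail when the dimension drops in the limit. In Example 3.1 with $s_k\equiv1$, we have $F_k=\mathbb R^2$ and $F_\infty=\mathbb R\times\{0\}$. The projection of $(x^k-x^\infty)/r_k$ onto $F_k$ is unbounded while its projection onto $F_\infty$ is constant, contrary to that lemma.

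The right condition is that the Lagrangian at $x^k$ be nearly constant on $S(D)$.

**Theorem 3.1.** *Under* (S) *and* (H₁)–(H₃), *the following are equivalent:*

(a) *$\lambda^k\to\lambda^{\theta^*}$;*

(b) *$L(x^k,\mu)-L(x^k,\nu)=o(r_k)$ for all $\mu,\nu\in S(D)$;*

(c) *$L(x^k,\mu)-L(x^k,\nu)=o\big(r_k+\sum_{i\in I}|f_i(x^k)|\big)$ for all $\mu,\nu\in S(D)$.*

*Proof.* For $\mu,\nu\in S(D)$ we have

$$\frac{L(x^k,\mu)-L(x^k,\nu)}{r_k}=\sum_{i\in I}(\mu_i-\nu_i)\,u_i^k. \tag{5}$$

Under (a), $u_i^k\to\tau(\lambda_i^{\theta^*})$ for $i\in I$, so (5) tends to $0$ by (2). This proves (b), which clearly implies (c).

Assume (c). By Lemma 2.2, it suffices to show that $\nu=\lambda^{\theta^*}$ whenever $\lambda^k\to\nu\in S(D)$ along a subsequence. Let $Z:=\{i\in I\mid\nu_i=0\}$. Along that subsequence, $u_i^k\to-\infty$ for $i\in Z$, and $u_i^k\to\tau(\nu_i)$ for $i\in I\setminus Z$. With $\mu=\hat\mu$, (c) and (5) give

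$$\sum_{i\in Z}\hat\mu_i|u_i^k|=O(1)+o\Big(\sum_{i\in Z}|u_i^k|\Big),$$

which forces $Z=\emptyset$. Hence $\nu$ is interior and the $u_i^k$, $i\in I$, converge. Using (c) and (5) once more, we get $\sum_{i\in I}(\mu_i-\nu_i)\tau(\nu_i)=0$ for every $\mu\in S(D)$. By Lemma 2.1, $\nu=\lambda^{\theta^*}$. □

The criterion can be checked from the data in two important cases, and neither requires (C).

**Corollary 3.1.** *Assume* (S), (H₁)–(H₃) *and one of the following:*

(i) *$f_i$ is affine for every $i\in I$;*

(ii) *$\dim F_k\le\dim F_\infty$ for all large $k$.*

*Then $\lambda^k\to\lambda^{\theta^*}$.*

*Proof.* (i) For $\mu,\nu\in S(D)$, the function $L(\cdot,\mu)-L(\cdot,\nu)$ is affine, and its value and gradient vanish at $x^\infty$. It is therefore zero, and (b) holds.

(ii) Choose $J\subset I$ such that $(\nabla f_j(x^\infty))_{j\in J}$ is a basis of $F_\infty$. For large $k$, the family $(\nabla f_j(x^k))_{j\in J}$ is independent, hence a basis of $F_k$.

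Let $\mu\in S(D)$ be interior. The vector $\nabla_xL(x^k,\mu)\in F_k$ tends to $0$. So do its coordinates $c_j^k$ in this basis, because the Gram matrices have an invertible limit. Subtracting $c_j^k$ from $\mu_j$ for $j\in J$ gives a vector $\mu^k$ supported in $I$, nonnegative for large $k$, with $\nabla_xL(x^k,\mu^k)=0$. By convexity, $L(x^k,\mu^k)\le L(x^\infty,\mu^k)=v(P)$. Together with (1), this gives

$$0\le L(x^k,\mu)-v(P)\le L(x^k,\mu)-L(x^k,\mu^k)=\sum_{j\in J}c_j^kf_j(x^k).$$

Hence (c) holds for interior multipliers. For general $\mu,\nu$, apply this to $(\mu+\hat\mu)/2$ and $(\nu+\hat\mu)/2$. □

**Remark 3.2.** Condition (ii) is exactly what makes every limit of unit vectors of $F_k$ lie in $F_\infty$. So it is the hypothesis used implicitly in [5], and once it is made explicit, (C) is superfluous. Since $\nabla f_0(x^\infty)\in F_\infty$, it holds whenever the family $(\nabla f_i)_{i\in\{0\}\cup I}$ has constant rank near $x^\infty$, a condition of the type introduced by Janin [8].

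Condition (C) alone does give a weaker conclusion, analogous to the maximal complementarity result of Haeser, Hinder and Ye [9, Th. 3].

**Proposition 3.1.** *Under* (S), (H₁)–(H₃) *and* (C), *every cluster point of $(\lambda^k)_k$ is an interior multiplier.*

*Proof.* By (1) and (C), the sum $\sum_{i\in I}\hat\mu_iu_i^k\ge-(f_0(x^k)-v(P))/r_k$ is bounded from below. Each $u_i^k$ is bounded from above by Lemma 2.2. So for $i\in I$, each $u_i^k$ is bounded from below, and $\lambda_i^k$ stays away from $0$. □

For general data, one may instead ask for more accurate iterates. The next proof combines the selection argument for exact paths [1, 2] with a standard Lagrangian inequality, used for instance in [9, (22)]. For the log-barrier under second-order conditions, compare [10].

**Proposition 3.2.** *Assume* (S), (H₁)–(H₃) *and $\nabla_xf(x^k,r_k)=O(r_k)$. Then $\lambda^k\to\lambda^{\theta^*}$ in each of the following cases:*

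(i) *$u\theta'(u)\to0$ as $u\to-\infty$, as for the exponential penalty and the inverse barrier;*

(ii) *$u\theta'(u)$ stays bounded as $u\to-\infty$, as for the log-barrier, and $f_i(x^\infty)<0$ for all $i\notin I$.*

*Proof.* Convexity gives $L(x^k,\lambda^k)\le L(x^\infty,\lambda^k)+o(r_k)$. Subtract (1) with $\mu=\lambda^{\theta^*}$ and use the convexity of $\theta^*$:

$$\Theta(\lambda^k)-\Theta(\lambda^{\theta^*})\le\sum_{i\in I}(\lambda_i^k-\lambda_i^{\theta^*})u_i^k\le\sum_{i\notin I}\lambda_i^k\,\frac{f_i(x^\infty)-f_i(x^k)}{r_k}+o(1).$$

For $i\notin I$, Lemma 2.2 gives $\lambda_i^k\to0$, so $u_i^k\to-\infty$. In case (i), the corresponding term on the right is at most $-u_i^k\theta'(u_i^k)\to0$. In case (ii), it equals $u_i^k\theta'(u_i^k)\big(f_i(x^\infty)/f_i(x^k)-1\big)\to0$. By lower semicontinuity, every cluster point of $(\lambda^k)_k$ minimizes $\Theta$ on $S(D)$. □

The strict complementarity in (ii) cannot be dropped, even for exact minimizers. The next example is in the spirit of [6].

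**Example 3.2.** Add the constraint $f_3(x)=-x_2\le0$ to (4), and take $\theta(u)=-\ln(-u)$. Now $(2,1)$ is a Slater point, $I=\{1,2\}$ and $\lambda^{\theta^*}=(\frac32,\frac32,0)$. At

$$x(r)=\Big(\tfrac{5r}6,\ \sqrt{\tfrac{5r}{18}}\Big),$$

the approximate multiplier is $\lambda(r)=\big(\frac65,\frac95,\,r/x_2(r)\big)$, and

$$\nabla_xf(x(r),r)=\Big(3-\tfrac65-\tfrac95,\ \tfrac{18}5x_2(r)-\tfrac r{x_2(r)}\Big)=0.$$

So $x(r)$ is the exact optimal path, and the ratio in (C) equals $\frac52$. Nevertheless $\lambda(r)\to(\frac65,\frac95,0)\neq\lambda^{\theta^*}$.

## 4. Penalty-Proximal Algorithms

### 4.1. The Iteration

The scheme studied in [5] is

$$x^k=x^{k-1}-h_kg^k+\eta^k,\qquad g^k\in\partial_{\varepsilon_k}f(z^k,r_k),\qquad z^k:=x^k+e^k, \tag{PPPA}$$

with step sizes $h_k>0$, tolerances $\varepsilon_k\ge0$ and errors $\eta^k,e^k\in\mathbb R^d$. Here $\partial_\varepsilon$ is the $\varepsilon$-subdifferential in the first variable. In this section the multipliers are evaluated at $z^k$:

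$$u_i^k:=f_i(z^k)/r_k,\qquad\lambda_i^k:=\theta'(u_i^k).$$

Theorem 4.1 of [5] asserts that $\lambda^k\to\lambda^{\theta^*}$ if (S) and (H₁) hold, $r_k/r_{k-1}$ is bounded, and:

- **(A₁)** $x^k\to x^\infty\in S(P)$ and $g^k\to0$;
- **(A₂)** $r_k>0$, and $r_k,\varepsilon_k,\eta^k,e^k$ tend to $0$;
- **(A₃)** $\inf_kh_k>0$;
- **(A₄)** $\varepsilon_k/r_k\to0$.

Counterexamples are given in §4.4. We first prove two replacements.

### 4.2. Conditions on the Data

**Proposition 4.1.** *Assume* (S), (H₁), (A₁), (A₂) *and* (A₄). *Then $\lambda^k\to\lambda^{\theta^*}$ if and only if $L(z^k,\mu)-L(z^k,\nu)=o(r_k)$ for all $\mu,\nu\in S(D)$. This holds if the $f_i$, $i\in I$, are affine, or if $(\nabla f_i)_{i\in\{0\}\cup I}$ has constant rank near $x^\infty$.*

*Proof.* We use the reduction of [5, Lemma 4.1]. The Brøndsted–Rockafellar theorem [11] states that if $\varphi$ is closed, proper and convex, $g\in\partial_\varepsilon\varphi(z)$ and $\delta>0$, then there are $y$ and $g'\in\partial\varphi(y)$ with $\|y-z\|\le\delta$ and $\|g'-g\|\le\varepsilon/\delta$.

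Apply it with $\delta=\sqrt{\varepsilon_kr_k}$, or take $y^k=z^k$ if $\varepsilon_k=0$. We obtain points $y^k$ with $y^k-z^k=o(r_k)$ and $\nabla_xf(y^k,r_k)\to0$. They satisfy (H₃), and $f_i(y^k)-f_i(z^k)=o(r_k)$ for every $i$.

By Lemma 2.2, the numbers $f_i(y^k)/r_k$ stay below some $b<\kappa$. Since $\theta'$ is uniformly continuous on $]-\infty,b']$ for $b<b'<\kappa$, the multipliers at $y^k$ and at $z^k$ differ by $o(1)$. Now apply Theorem 3.1 and Corollary 3.1 to $(y^k)_k$. □

### 4.3. Conditions on the Parameters

The next result makes no additional assumption on the functions $f_i$, and it allows constant step sizes. Put

$$t_k:=\min\{1,h_kr_k\},\qquad \xi^k:=\eta^k+e^k-e^{k-1}.$$

**Theorem 4.1.** *Assume* (S) *and* (H₁), *with $\theta$ bounded from below. Let $(r_k)_k$ be positive, nonincreasing and convergent to $0$, and suppose that the iterates of* (PPPA) *satisfy $z^k\to x^\infty\in S(P)$. If*

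$$\frac1{r_k}-\frac1{r_{k-1}}=O(h_k),\qquad \xi^k=o(t_k),\qquad \varepsilon_k=o(t_kr_k), \tag{6}$$

*then $\lambda^k\to\lambda^{\theta^*}$.*

**Remark 4.1.** Condition (6) holds for exact iterations with $h_k\equiv1$ and $r_k=k^{-p}$, $0<p\le1$. It also follows from (A₂) and (A₄) when (A₃) is strengthened to $\inf_kh_kr_k>0$.

The proof uses the rescaling $(x-x^\infty)/r$, as in [5]. It also uses a familiar device from rate estimates for proximal methods (see, e.g., [12]), which is to compare each iterate with a convex combination of its predecessor and a target point.

*Proof of Theorem 4.1.* After a translation and the addition of constants, we may assume that $x^\infty=0$, $v(P)=0$ and $\inf\theta=0$. Then $\theta^*(0)=0$. Define

$$G(w,r):=\frac{f(rw,r)}r,\qquad a_k:=G(z^k/r_k,r_k).$$

Since $f_i(0)\le0$ for $i=0,\dots,m$, each quotient $f_i(rw)/r$ is nondecreasing in $r$. Hence $G$ is convex in $w$ and nondecreasing in $r$. Let $A:=\{i\ge1\mid f_i(0)=0\}$ and

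$$G_0(w):=\langle\nabla f_0(0),w\rangle+\sum_{i\in A}\theta(\langle\nabla f_i(0),w\rangle).$$

For $w\in\operatorname{dom}G_0$, we have $G(w,r)\to G_0(w)$ as $r\searrow0$.

Fenchel's duality theorem [7, Cor. 31.2.1] gives

$$\inf_w\{\langle c,w\rangle+H(Mw)\}=\sup\{-H^*(\lambda)\mid c+M^T\lambda=0\}$$

whenever $H$ is closed, proper and convex and the range of $M$ meets the interior of $\operatorname{dom}H$. It applies to $G_0$, because $\langle\nabla f_i(0),x_0\rangle\le f_i(x_0)<0$ for $i\in A$. In view of (KKT), it yields

$$\inf G_0=-\sum_{i=1}^m\theta^*(\lambda_i^{\theta^*}). \tag{7}$$

*Step 1: $\limsup a_k\le\inf G_0$.* Let $\rho_k:=r_k/r_{k-1}\in\,]0,1]$. By (6), $1-\rho_k=O(t_k)$. Since $r_k\to0$, we have $\sum(1-\rho_k)=\infty$, and so $\sum t_k=\infty$.

Fix $w\in\operatorname{dom}G_0$ and set

$$y^k:=(1-t_k)\rho_kz^{k-1}+t_kr_kw,\qquad p^k:=z^{k-1}+\xi^k.$$

Convexity and monotonicity of $G$ give

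$$f(y^k,r_k)/r_k\le(1-t_k)a_{k-1}+t_kG(w,r_k).$$

Since $h_kg^k=p^k-z^k$, the $\varepsilon_k$-subgradient inequality gives

$$f(z^k,r_k)-f(y^k,r_k)\le\frac{\langle p^k-z^k,z^k-y^k\rangle}{h_k}+\varepsilon_k\le\frac{\|p^k-y^k\|^2}{4h_k}+\varepsilon_k.$$

Moreover, as $z^{k-1}\to0$,

$$p^k-y^k=(1-\rho_k+t_k\rho_k)z^{k-1}-t_kr_kw+\xi^k=o(t_k).$$

Using $t_k\le h_kr_k$ and (6), we conclude that

$$a_k\le(1-t_k)a_{k-1}+t_k\big(G_0(w)+o(1)\big).$$

For any $b>G_0(w)$, it follows that $(a_k-b)^+\le(1-t_k)(a_{k-1}-b)^+$ for large $k$. Thus $(a_k-b)^+\to0$, which proves the claim.

*Step 2: convergence of the multipliers.* By (1), $f_0(z^k)/r_k\ge-\sum_i\lambda_i^{\theta^*}u_i^k$. With (7), this gives

$$\sum_{i=1}^m\Big[\theta(u_i^k)+\theta^*(\lambda_i^{\theta^*})-\lambda_i^{\theta^*}u_i^k\Big]\le a_k-\inf G_0.$$

Each bracket is nonnegative by the Fenchel–Young inequality, so each tends to $0$ by Step 1.

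For $i\in I$, the bracket is a convex function of $u_i^k$ whose only zero is $\tau(\lambda_i^{\theta^*})$. Hence $u_i^k\to\tau(\lambda_i^{\theta^*})$. For $i\notin I$, the bracket equals $\theta(u_i^k)$, and hence $u_i^k\to-\infty$. In both cases $\lambda_i^k\to\lambda_i^{\theta^*}$. □

### 4.4. Two Counterexamples

**Example 4.1.** In Example 3.1, take $r_k=2^{-k}$, $h_k=1$, $e^k=0$ and $\varepsilon_k=0$. Set $g^k=\nabla_xf(x^k,r_k)$ and $\eta^k=x^k-x^{k-1}+g^k$. All hypotheses of [5, Th. 4.1] hold, and the errors even decay geometrically. Yet $\lambda^k=(s_k,3-s_k)$ need not converge, whatever the penalty function.

The errors are not the cause of the failure, as the next example shows.

**Example 4.2.** Take $\theta=\exp$, and replace $f_2$ in (4) by $|x_2|^q-x_1$ with $q\ge2$. The sets $S(P)$ and $S(D)$ and the center $(\frac32,\frac32)$ are unchanged. Starting from $b_0=1$, define $b_k>0$, $r_k$ and $x^k$ by

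$$b_k+2q\,b_k^{q-1}=b_{k-1},\qquad r_k:=\frac{b_k^q}{\ln2},\qquad x^k:=(0,b_k).$$

Then $b_k$ decreases to $0$, $\lambda^k=(1,2)$, and

$$\nabla_xf(x^k,r_k)=(0,\,2q\,b_k^{q-1})=x^{k-1}-x^k.$$

So $(x^k)_k$ is the exact proximal sequence with $h_k\equiv1$. It satisfies all hypotheses of [5, Th. 4.1], but its multipliers stay at $(1,2)$.

For $q=2$, we simply have $x^k=(0,5^{-k})$ and $r_k=25^{-k}/\ln2$. For $q>2$,

$$b_k^{2-q}-b_{k-1}^{2-q}=b_k^{2-q}\Big(1-(1+2q\,b_k^{q-2})^{2-q}\Big)\to2q(q-2).$$

Therefore $r_k\sim c\,k^{-p}$ with $c>0$ and $p=q/(q-2)$. Every $p>1$ arises in this way, so the threshold $p=1$ in Remark 4.1 is sharp.

## 5. Concluding Remarks

The counterexamples share one mechanism. A displacement of order $\sqrt{r_k}$ tangent to the constraints is compatible with (H₃) and (C). Through curvature, it changes the constraint values by an amount of order $r_k$, which is the scale on which the multipliers are computed. Theorem 3.1 says that the center is selected exactly when such changes become invisible, at that scale, to differences of multipliers.

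Theorem 4.1 leaves out penalties that are unbounded from below. Example 3.2 suggests that an extension to the log-barrier will require an assumption such as strict complementarity. It would also be of interest to identify the dual limit, when there is one, for parameter sequences that decrease faster than (6) allows.
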